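\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathsf I_d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\trel}{t_{\mathrm{rel}}}

\begin{document}
\begin{center}
\Large\bf Optimal Relaxation Times for\\ Underdamped Anchored Langevin Dynamics
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

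\begin{abstract}
Anchored Langevin dynamics sample heavy-tailed distributions by following a reference potential at a state-dependent speed. Feng, Nguyen and Zhu recently added momentum to this construction and proved exponential convergence for Student's~$t$ targets with $\nu>8$ degrees of freedom. However, the true rate is unknown, and so is the gain available from a better reference potential or friction. We determine both up to universal constants. Let $\nu\ge1$ and $\kappa=1+d/\nu$. Their dynamics with friction $\gamma$ has relaxation time of order $\kappa/\gamma+\gamma/\kappa$. At unit speed, the best relaxation time over all confining reference potentials and all position-dependent friction matrices of condition number at most $\rho$ is of order $\kappa/\sqrt{\min\{\rho,\kappa\}}$. Thus, with scalar friction, no reference potential improves on the overdamped order $\kappa$, whereas an explicit anisotropic friction achieves $\sqrt\kappa$. The lower bound follows from a new inequality for the fluctuations of the log-density, valid for every smooth target. We also remove the restriction $\nu>8$ from the exponential convergence theorem, along with its analogue for general strongly convex anchorings.
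\end{abstract}

\section{Introduction}

Consider the task of \textit{sampling} from $\mu(dx)\propto e^{-U(x)}dx$ on $\R^d$. When $\mu$ has polynomial tails, the classical Langevin diffusion is not exponentially ergodic \cite{RT96}. The \textit{anchored Langevin dynamics} (ALD) of \cite{GNZZ} repairs this by running the Langevin diffusion of a reference potential $U_0$, the \emph{anchor}, at the speed $a:=e^{U-U_0}$. Related time changes are studied in \cite{VR23,MX26}.

Recently, Feng, Nguyen and Zhu \cite{FNZ} introduced the \textit{underdamped anchored Langevin dynamics} (UALD):
\begin{equation}\label{eq:UALD}
\begin{aligned}
dV_t&=-\Gamma(X_t)V_t\,dt-a(X_t)\nabla U_0(X_t)\,dt+\sqrt{2\Gamma(X_t)}\,dB_t,\\
dX_t&=a(X_t)V_t\,dt,
\end{aligned}
\end{equation}
which preserves $\pi:=\mu\otimes\mathcal N(0,\Id)$. They take $\Gamma=\gamma\Id$; we allow a position-dependent matrix. Their main heavy-tailed example is Student's~$t$ distribution,
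\begin{equation}\label{eq:student}
U=\frac{d+\nu}{2}\log q,\qquad q(x)=1+\frac{|x|^2}{\nu},\qquad\text{for which we set}\quad\kappa:=1+\frac d\nu .
\end{equation}
For $a=q$ and $\nu>8$, they prove exponential convergence in $L^2(\pi)$ \cite[Theorem 13]{FNZ}. For fixed $\nu$, the rate they obtain is $\mathcal O(d^{-5/2})$; see Remark~\ref{rem:FNZ}.

The usual reason to add momentum is a square-root speed-up. Eberle and L\"orler \cite{EL1} showed that a second-order lift of a reversible diffusion can do no better than this; see \cite{GRW} for the subgeometric case. The classical underdamped dynamics achieves the speed-up for log-concave targets \cite{CLW,FLL}. For that dynamics with constant friction, lower bounds of orders $\gamma^{-1}$ and $\gamma$ are given in \cite[Theorem 26]{EL2}. On the other hand, it is well known that Hamiltonian Monte Carlo moves between energy levels by a random walk, and is therefore slow when $U$ varies widely under $\mu$ \cite{BG13,B16}. This observation is our starting point, but it does not settle the matter for \eqref{eq:UALD}. There the energy is built from $U_0$, which is ours to choose, and a large friction on part of the space can change the energy arbitrarily fast.

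This raises the question of how fast \eqref{eq:UALD} can be made by an optimal choice of $(U_0,\Gamma)$. A normalization is needed, since $(U_0-c,e^c\Gamma)$ gives the same process run $e^c$ times faster. For the target \eqref{eq:student}, we measure the speed on a shell at the typical radius,
\begin{equation}\label{eq:speed}
\bar a:=\left(\int_{\mathcal S}a^2\,d\mu\right)^{1/2},\qquad\mathcal S:=\{d\le|x|^2\le2d\},
\end{equation}
and leave it unrestricted elsewhere. If $\trel$ is the $L^2$ relaxation time, then $\bar a\,\trel$ does not depend on the unit of time.

Our results are the following.
\begin{itemize}
\item For an arbitrary target, $U(X_t)$ moves at most diffusively, with a constant that depends on $\Gamma$ only through its pointwise condition number (Theorem~\ref{thm:lower}). The proof tests a resolvent equation against a nonlinear function of its own solution.
\item The heavy-tailed UALD of \cite{FNZ} converges exponentially for every smooth $q$ in their strongly convex class, whenever the target is integrable and the anchor is confining (Theorem~\ref{thm:heavy}). For \eqref{eq:student} this covers all $\nu>0$ when $d\ge2$. For $\nu\ge1$ we prove $\trel\asymp\kappa/\gamma+\gamma/\kappa$ (Theorem~\ref{thm:sharp}).
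\item Our main result (Theorem~\ref{thm:minimax}) is that for \eqref{eq:student} with $\nu\ge1$,
\[
\inf\left\{\bar a\,\trel:\ U_0\text{ confining},\ \ \sup_x\frac{\lambda_{\max}(\Gamma(x))}{\lambda_{\min}(\Gamma(x))}\le\rho\right\}\ \asymp\ \frac{\kappa}{\sqrt{\min\{\rho,\kappa\}}}.
\]
For scalar friction the anchor of \cite{FNZ} is therefore optimal, and it only matches ALD. The full square-root speed-up is possible, and it requires a condition number of order $\kappa$.
\end{itemize}

\subsection*{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$. We write $M:=\mathcal N(0,\Id)$ and $\dv_\mu Y:=e^U\dv(e^{-U}Y)$. For a vector field, $\nabla F$ is the Jacobian.
\item $(P_t)$ is the semigroup of \eqref{eq:UALD}, and $\trel:=\inf\{t:\|P_t-\pi\|_{\mathrm{op}}\le1/e\}$, with the operator norm of $L^2(\pi)$.
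\item The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants only.
\item For $m\ge0$, $[y]_m:=\max\{-m,\min\{y,m\}\}$ is the truncation of $y$ at level $m$.
\end{itemize}

\section{Main Results}

Section~\ref{sec:lower} contains lower bounds on $\trel$ for general targets, and Section~\ref{sec:upper} contains upper bounds. In Section~\ref{sec:student} we match them for Student's~$t$ distributions. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}\leavevmode
\begin{itemize}
\item[(A)] \emph{Confining anchor}: $U,U_0\in C^\infty(\R^d)$, $e^{-U}$ is integrable, and $U_0(x)\to\infty$ as $|x|\to\infty$.
\item[(B)] \emph{Friction}: $\Gamma$ is a bounded $C^\infty$ field of symmetric positive definite matrices, and $\lambda_{\max}(\Gamma(x))\le\rho\,\lambda_{\min}(\Gamma(x))$ for all $x$.
\end{itemize}
\end{assumption}

Every scalar friction $\gamma(x)\Id$ has $\rho=1$, however much $\gamma(x)$ varies. The generator is $\cA=T+S$, where
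\[
T:=a\,(v\cdot\nabla_x-\nabla U_0\cdot\nabla_v),\qquad S:=\tr(\Gamma\nabla_v^2)-\Gamma v\cdot\nabla_v .
\]
Let $H:=U_0+\frac12|v|^2$. Then $T/a$ is the Hamiltonian vector field of $H$, and $a\pi\propto e^{-H}$. Hence $TH=0$ and $T$ is anti-symmetric in $L^2(\pi)$. The operator $S$ is symmetric, with Dirichlet form
\[
\cE(f,h):=\langle\Gamma\nabla_vf,\nabla_vh\rangle,\qquad\cE(f):=\cE(f,f).
\]
Fix $\chi\in C_c^\infty(\R;[0,1])$ equal to $1$ near $0$. The compactly supported cutoffs $\chi_n:=\chi(H/n)$ satisfy
\begin{equation}\label{eq:cutoff}
\chi_n\to1,\qquad T\chi_n=0,\qquad\sup|\Gamma^{1/2}\nabla_v\chi_n|^2=\mathcal O(1/n).
\end{equation}
The next lemma is standard; its proof is in Appendix~\ref{app}.

\begin{lemma}[Structure]\label{lem:core}
The process \eqref{eq:UALD} does not explode and preserves $\pi$, and $C_c^\infty(\R^{2d})$ is a core for its generator on $L^2(\pi)$. For real $h$ in the domain, $\cE(h)=-\langle\cA h,h\rangle$. If $(1-t\cA)h$ is smooth for some $t>0$, then $h$ is smooth.
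\end{lemma}

\subsection{Lower Bound Analysis}\label{sec:lower}

\subsubsection{Fluctuations of the log-density}

Where the friction is strong, the position changes slowly. Where it is weak, the energy $H$ changes slowly. Since $H-U=\frac12|v|^2-\log a$ and $|v|^2$ fluctuates only on the scale $\sqrt d$, we would like a test function that follows $U$ in the first region and $H$ in the second. For a general $\Gamma$ we have no control on the geometry of these regions, so we let the solution of the resolvent equation select them.

\begin{theorem}[Diffusive bound for the log-density]\label{thm:lower}
Let $\varphi\in C^\infty(\R)$ be bounded with $|\varphi'|\le1$, let $b:=\varphi\circ U$, and let $a_0>0$. Set
\[
I:=\int_{\R^d}a\,|\nabla b|\left(\sqrt{\rho d}+\left|\log\frac a{a_0}\right|\right)d\mu .
\]
If $(X_0,V_0)\sim\pi$, then for all $t>0$,
\begin{equation}\label{eq:diffusive}
\E\left[|b(X_t)-b(X_0)|^2\right]\le600\,I\,t .
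\end{equation}
Consequently, $\trel\ge\Var_\mu(b)/(600\,I)$ when $b$ is not constant.
\end{theorem}

\begin{proof}
We may assume $I<\infty$.

\textbf{Step 1 (resolvent).} Let $h:=(1-t\cA)^{-1}b=t^{-1}\int_0^\infty e^{-s/t}P_sb\,ds$. It is bounded, and smooth by Lemma~\ref{lem:core}. Since $b-h=-t\cA h$,
\begin{equation}\label{eq:Q}
Q:=\langle b,b-h\rangle=\|b-h\|^2+t\,\cE(h).
\end{equation}
Let $g(x,v):=\frac12(h(x,v)-h(x,-v))$. This is also the odd part of $h-b$, and the reflection $v\mapsto-v$ preserves $\|\cdot\|$ and $\cE$. Hence
\begin{equation}\label{eq:odd}
\|g\|\le\|b-h\|,\qquad\cE(g)\le\cE(h).
\end{equation}

\textbf{Step 2 (test function).} Put $\theta:=\sqrt{\rho d}$, $m(r):=(|r|/6-\theta)_+$, and
\[
z:=\varphi\left(H-\frac d2+\log a_0\right)-b,\qquad f:=b+[z]_{m(g)} .
\]
Since $TH=0$ and $U_0=U-\log a$,
\begin{equation}\label{eq:z}
Tz=-Tb,\qquad|z|\le\frac12\left||v|^2-d\right|+\left|\log\frac a{a_0}\right| .
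\end{equation}
The function $f$ is bounded, locally Lipschitz and even in $v$, and $|f-b|\le|g|/6$. Almost everywhere on $\{m(g)=0\}$ we have $\nabla_vf=0$. On $\{m(g)>0\}$ we have $g^2>36\rho d$, and almost everywhere $\nabla_vf$ equals either $\nabla_vz$ or $\pm\frac16\nabla_vg$. As $|\nabla_vz|\le|v|$, Assumption~\ref{ass:main}(B) gives
\begin{equation}\label{eq:pointwise}
|\Gamma^{1/2}\nabla_vf|^2\le\frac1{36}\left(|\Gamma^{1/2}\nabla_vg|^2+\lambda_{\min}(\Gamma(x))\,\frac{|v|^2g^2}{d}\right).
\end{equation}
For fixed $x$, Gaussian integration by parts gives
$\int|v|^2g^2dM=d\int g^2dM+2\int g\,v\cdot\nabla_vg\,dM$. By Young's inequality, and the Gaussian Poincar\'e inequality for the odd function $g(x,\cdot)$,
\[
\int|v|^2g^2\,dM\le2d\int g^2\,dM+4\int|\nabla_vg|^2dM\le6d\int|\nabla_vg|^2dM .
\]
Integrating \eqref{eq:pointwise}, we obtain
\begin{equation}\label{eq:Ef}
\cE(f)\le\frac7{36}\,\cE(g)\le\frac14\,\cE(h).
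\end{equation}

\textbf{Step 3 (transport term).} We have no bound on $Tg$, so we remove it with the chain rule. Let $\Psi(y,r):=\int_0^r[y]_{m(s)}\,ds$. Since $m(s)>|y|$ exactly when $|s|>6(|y|+\theta)$, the function $\Psi$ is $C^1$, with
\[
\partial_r\Psi=[y]_{m(r)},\qquad\partial_y\Psi=r-[r]_{6(|y|+\theta)} .
\]
By the first relation in \eqref{eq:z},
\[
T\big(bg+\Psi(z,g)\big)=f\,Tg+[g]_{6(|z|+\theta)}\,Tb .
\]
Multiply by $\chi_n$ and integrate against $\pi$. The left-hand side contributes zero because $T\chi_n=0$. Also $\langle Th,\chi_nf\rangle=\langle Tg,\chi_nf\rangle$, because $T$ reverses parity in $v$ and $\chi_nf$ is even. Therefore
\begin{equation}\label{eq:transport}
|\langle Th,\chi_nf\rangle|\le6\int(|z|+\theta)\,a\,|v\cdot\nabla b|\,d\pi\le12\,I .
\end{equation}
The last step uses \eqref{eq:z}, $\int|v_1|\,dM\le1$, and $\int\frac12\big||v|^2-d\big|\,|v_1|\,dM\le\sqrt{d/2}\le\theta$.

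\textbf{Step 4 (conclusion).} We have $\langle b-h,\chi_nf\rangle=-t\langle Th,\chi_nf\rangle+t\,\cE(h,\chi_nf)$. Letting $n\to\infty$ and using \eqref{eq:cutoff}, \eqref{eq:Ef} and \eqref{eq:transport},
\[
\langle b-h,f\rangle\le12\,It+\frac t2\,\cE(h).
\]
By \eqref{eq:odd}, $\langle b-h,b-f\rangle\le\frac16\|b-h\|^2$. Adding these two bounds and using \eqref{eq:Q} gives $Q\le12It+Q/2$, so $Q\le24It$.

Let $\ell(s):=(\E|b(X_s)-b(X_0)|^2)^{1/2}$. Then $\ell(s)^2=2\langle b,b-P_sb\rangle$, and so $2Q=t^{-1}\int_0^\infty e^{-s/t}\ell(s)^2ds$. By stationarity, $\ell(t)\le\ell(s)+\ell(t-s)$. Hence
\[
\ell(t)^2\le\frac4t\int_0^t\ell(s)^2\,ds\le8e\,Q\le600\,It .
\]
Finally, for $t>\trel$ we have $\ell(t)^2\ge2(1-1/e)\Var_\mu(b)\ge\Var_\mu(b)$.
\end{proof}

\subsubsection{Bounds from fixed test functions}

We also need three simpler bounds. They are versions for \eqref{eq:UALD} of the test function arguments in \cite{EL1,EL2}.

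\begin{lemma}[Fixed test functions]\label{lem:fixed}
Let $b=b(x)$ be smooth, bounded and not constant.
\begin{itemize}
\item[(i)] $\trel\ge\Var_\mu(b)^{1/2}/\|a\nabla b\|$.
\item[(ii)] If $\Gamma=\gamma\Id$ is constant and $H\in L^2(\pi)$, then
\[
\trel\ge\frac12\max\left\{\frac{\gamma\Var_\mu(b)}{\|a\nabla b\|^2},\ \frac{\Var_\pi(H)}{\gamma d}\right\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $\ell$ as above, $\ell(t)\le t\|Tb\|=t\|a\nabla b\|$, and $\ell(t)^2\ge\Var_\mu(b)$ for $t>\trel$.

(ii) For $h\in C_c^\infty$ we have $\langle\cA h,b\rangle=-\langle\nabla_vh,a\nabla b\rangle$ and $\langle\cA h,H\rangle=-\cE(h,H)$. Thus $|\langle\cA h,f\rangle|\le C_f\,\cE(h)^{1/2}$ for $f\in\{b,H\}$, with $C_b^2=\|a\nabla b\|^2/\gamma$ and $C_H^2=\gamma d$. By Lemma~\ref{lem:core} this extends to the domain of $\cA$, where also $2\int_0^t\cE(P_sh)\,ds\le\|h\|^2$. Integrating in time,
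\[
|\langle h-P_th,f\rangle|\le C_f\sqrt{t/2}\,\|h\|,
\]
and this holds on $L^2(\pi)$ by density. Taking $h=f-\pi(f)$ and $t>\trel$ gives $t\ge2(1-1/e)^2\Var_\pi(f)/C_f^2$.
\end{proof}

\begin{remark}[The role of heavy tails]
Let $\varphi$ tend to the identity. For the classical dynamics ($a\equiv1$), Theorem~\ref{thm:lower} gives
\[
\trel\gtrsim\frac{\Var_\mu(U)}{\sqrt{\rho d}\,\int|\nabla U|\,d\mu}.
\]
Up to a constant, this gains a factor of at least $(\Var_\mu(U)/(\rho d))^{1/2}$ over Lemma~\ref{lem:fixed}(i) for the same test function. Log-concave targets satisfy $\Var_\mu(U)\le d$ (see \cite{FMW}), so there is no conflict with \cite{CLW}. For \eqref{eq:student}, however, $\Var_\mu(U)\gtrsim\kappa d$ by Lemma~\ref{lem:spread} below.
\end{remark}

\subsection{Upper Bound Analysis}\label{sec:upper}

\subsubsection{A resolvent criterion}

We use the following theorem of Wei \cite[Theorem 1.3]{Wei}. If $G$ generates a strongly continuous contraction semigroup on a complex Hilbert space, and $\|(G-i\lambda)f\|\ge c\|f\|$ for all $\lambda\in\R$ and all $f$ in its domain, then $\|e^{tG}\|_{\mathrm{op}}\le5e^{-ct}$. This theorem is applied to relaxation times in \cite{EL2}. The next lemma combines it with a version, at a fixed time frequency, of the divergence equation method of \cite{AAMN,CLW}.

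\begin{lemma}[Resolvent criterion]\label{lem:criterion}
Let $\tau>0$ satisfy $\Gamma\succeq\tau^{-1}\Id$. Suppose that for every $\lambda\ne0$ and every smooth real $g=g(x)$ with $\mu(g)=0$ and $\|g\|=1$, there are a smooth real function $w(x)$ and a smooth real vector field $F(x)$ such that
\begin{gather}
\lambda^2w-\dv_\mu(aF)=g,\qquad\mu(w)=0,\qquad\lambda^2\|w\|^2+\|F\|^2\le\tau^2,\label{eq:C1}\\
\lambda^2\|\Gamma^{-1/2}(a\nabla w+F)\|^2+\|\Gamma^{-1/2}a\nabla F\|^2+\|\Gamma^{1/2}F\|^2\le\tau .\label{eq:C2}
\end{gather}
Then $\|P_t-\pi\|_{\mathrm{op}}\le5e^{-t/(10\tau)}$ for all $t\ge0$. In particular, $\trel\le27\tau$.
\end{lemma}

\begin{proof}
Let $f=f_0-\pi(f_0)$ with $f_0\in C_c^\infty(\R^{2d};\mathbb C)$ and $\|f\|=1$. Fix $\lambda\ne0$, and set $\delta:=\|(\cA-i\lambda)f\|$ and $g:=\int f\,dM$. Then
\[
\cE(f)=-\operatorname{Re}\langle(\cA-i\lambda)f,f\rangle\le\delta,\qquad\|f-g\|^2\le\|\nabla_vf\|^2\le\delta\tau .
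\]
Treating real and imaginary parts separately, we obtain $(w,F)$ for this $g$, with the bounds in \eqref{eq:C1}--\eqref{eq:C2} multiplied by $\|g\|^2$. Let $\psi:=-i\lambda w+v\cdot F$ and $R:=a\nabla F$. Since $\dv_\mu(aF)=a(\dv F-\nabla U_0\cdot F)$, a direct computation gives
\[
(-T+S+i\lambda)\psi=g+v\cdot Z-(v\cdot Rv-\tr R),\qquad Z:=i\lambda(a\nabla w+F)-\Gamma F .
\]
As $\pi(\psi)=0$, we may replace $f$ by $f_0$ in $\langle(\cA-i\lambda)f,\psi\rangle$. Moving the operator onto $\psi$ and then integrating by parts in $v$,
\[
\langle(\cA-i\lambda)f,\psi\rangle=\|g\|^2+\langle\nabla_vf,Z-Rv\rangle .
\]
Now $\|\psi\|\le\tau\|g\|$ and $\|\Gamma^{-1/2}(Z-Rv)\|\le\sqrt{3\tau}\,\|g\|$, so $\|g\|\le\delta\tau+\sqrt{3\delta\tau}$. Hence
\[
1\le\|g\|+\|f-g\|\le\delta\tau+(1+\sqrt3)\sqrt{\delta\tau},
\]
which forces $\delta\tau\ge1/10$. This extends to $\lambda=0$ by continuity, and to all mean-zero $f$ in the domain by Lemma~\ref{lem:core}. Wei's theorem on the mean-zero subspace gives the claim.
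\end{proof}

\subsubsection{Heavy-tailed targets}

We consider the class in \cite[Assumption 9]{FNZ}, with $q$ smooth. The condition $\beta>1+(d+4)L_q/(2m_q)$ imposed there is replaced by integrability of the target.

\begin{assumption}\label{ass:q}
$U=(\beta+1)\log q$, where $q\in C^\infty(\R^d)$, $\min q=1$, and $m_q\Id\preceq\nabla^2q\preceq L_q\Id$ for some $0<m_q\le L_q$. Moreover, $\beta\ge0$ and $\beta>d/2-1$.
\end{assumption}

Then $|\nabla q|^2\le2L_q(q-1)$. Define
\[
\kappa:=(\beta+1)L_q,\qquad c_q:=(\beta+2)L_q-\frac{d\,m_q}2>0 .
\]
For \eqref{eq:student} we have $m_q=L_q=2/\nu$, so that $\kappa=1+d/\nu$ as before, and $c_q=1+2/\nu$. The generator of ALD with speed $q$ and its Dirichlet form are
\[
\cL u:=\dv_\mu(q\nabla u)=q\Delta u-\beta\nabla q\cdot\nabla u,\qquad D(u):=\int q|\nabla u|^2d\mu .
\]
Let $\mathcal H:=\{u\in L^2(\mu)\cap H^1_{\mathrm{loc}}:D(u)<\infty\}$. The cutoffs $\zeta_n:=\chi(|x|/n)$ have $q|\nabla\zeta_n|^2$ and $\cL\zeta_n$ uniformly bounded and tending to zero pointwise. In particular, $C_c^\infty$ is dense in $\mathcal H$.

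We use the weighted Poincar\'e inequality
\begin{equation}\label{eq:PI}
\Var_\mu(u)\le C_PD(u),\qquad u\in\mathcal H .
\end{equation}
For the measure proportional to $(1+|y|^2)^{-(d+\nu)/2}$ and the weight $1+|y|^2$, the spectral gap is known exactly \cite{DM}, \cite[Theorem 1.1]{Huguet}. For $d\ge2$ it equals $\nu^2/4$, $2(\nu-2)$ and $d+\nu-2$ on the ranges $0<\nu\le4$, $4\le\nu\le d+2$ and $\nu\ge d+2$. For $d=1$ it equals $\nu^2/4$ if $\nu\le2$, and $\nu-1$ otherwise. After the scaling $x=\sqrt\nu\,y$, this gives
\begin{equation}\label{eq:CP}
C_P\le\max\{4/\nu,2\}\qquad\text{for the target \eqref{eq:student}}.
\end{equation}
Under Assumption~\ref{ass:q}, $q$ is comparable to $1+|x|^2$, so \eqref{eq:PI} holds with some finite $C_P$.

The proof in \cite{FNZ} follows \cite{DMS} and needs a regularity estimate for $\dv_\mu(q^2\nabla u)$, which is where $\nu>8$ enters. Lemma~\ref{lem:criterion} lets us work with $\cL$ instead.

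\begin{lemma}[Regularity for the overdamped generator]\label{lem:reg}
Under Assumption~\ref{ass:q}, let $\omega\in\{1,1/q\}$, let $\lambda\neq0$, and let $g\in L^2(\mu)$ be smooth with $\mu(g)=0$. Then $\lambda^2\omega u-\cL u=g$ has a unique weak solution $u\in\mathcal H$. It is smooth, satisfies $\mu(\omega u)=0$, and
\begin{equation}\label{eq:hess}
\|q\nabla^2u\|^2\le3\|\cL u\|^2+4\kappa D(u).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:PI}, the form $\lambda^2\int\omega u^2d\mu+D(u)$ is coercive on $\mathcal H$. The Lax--Milgram lemma and interior regularity give a unique smooth solution, and testing against $1$ gives $\mu(\omega u)=0$. Since $\cL u\in L^2(\mu)$, we have $\zeta_nu\to u$ in $\mathcal H$ and $\cL(\zeta_nu)\to\cL u$ in $L^2(\mu)$. By Fatou's lemma, it suffices to prove \eqref{eq:hess} for all $u\in C_c^\infty$.

Start from $\|\cL u\|^2=-\int q\nabla u\cdot\nabla\cL u\,d\mu$. Inserting
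\[
\nabla\cL u=\cL\nabla u+\Delta u\,\nabla q-\beta\nabla^2q\,\nabla u,\qquad q\Delta u=\cL u+\beta\nabla q\cdot\nabla u,
\]
and integrating by parts once, we get
\begin{align*}
\|\cL u\|^2=\|q\nabla^2u\|^2+\int\Big[&q\,\nabla q\cdot\nabla^2u\,\nabla u-(\nabla q\cdot\nabla u)\,\cL u\\
&-\beta(\nabla q\cdot\nabla u)^2+\beta q\,\nabla u\cdot\nabla^2q\,\nabla u\Big]d\mu .
\end{align*}
The last term is nonnegative. With $N^2:=\int|\nabla q|^2|\nabla u|^2d\mu\le2L_qD(u)$, it follows that
\[
\|q\nabla^2u\|^2\le\|\cL u\|^2+N\|q\nabla^2u\|+N\|\cL u\|+\beta N^2 .
\]
Young's inequality gives $\|q\nabla^2u\|^2\le3\|\cL u\|^2+2(\beta+1)N^2$, which implies \eqref{eq:hess}.
\end{proof}

\begin{theorem}[Exponential convergence for all tail exponents]\label{thm:heavy}
Let Assumption~\ref{ass:q} hold with $\beta>0$, and take $U_0=\beta\log q$ and $\Gamma=\gamma\Id$. Then for all $t\ge0$,
\[
\|P_t-\pi\|_{\mathrm{op}}\le5e^{-t/(10\tau)},\qquad
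\tau:=\frac{20K^2+8\kappa C_P}{\gamma}+\frac{K^2\gamma}{\kappa},\qquad K:=1+c_qC_P .
\]
\end{theorem}

\begin{proof}
Here $a=q$. Given $\lambda$ and $g$ as in Lemma~\ref{lem:criterion}, let $u$ solve $\lambda^2u/q-\cL u=g$, and set $w:=u/q$ and $F:=\nabla u$. The two identities in \eqref{eq:C1} hold by Lemma~\ref{lem:reg}.

\textbf{Step 1 (testing against $u$).} By \eqref{eq:PI}, $\lambda^2\int u^2q^{-1}d\mu+D(u)=\langle g,u\rangle\le(C_PD(u))^{1/2}$. Hence
\begin{equation}\label{eq:first}
\lambda^2\int\frac{u^2}q\,d\mu+D(u)\le C_P,\qquad\|u-\mu(u)\|\le C_P .
\end{equation}

\textbf{Step 2 (testing against $w$).} We have $w\in\mathcal H$. The field $\nabla q/q$ and its $\mu$-divergence are bounded, so an integration by parts gives
\[
\lambda^2\|w\|^2+\|\nabla u\|^2+\frac12\int u^2\,\dv_\mu\left(\frac{\nabla q}q\right)d\mu=\langle g,w\rangle .
\]
Using $\Delta q\ge d\,m_q$ and $|\nabla q|^2\le2L_q(q-1)$,
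\[
\frac12\dv_\mu\left(\frac{\nabla q}q\right)=\frac{\Delta q}{2q}-\frac{(\beta+2)|\nabla q|^2}{2q^2}\ge\frac\kappa{q^2}-\frac{c_q}q .
\]
Since $\mu(w)=0$, \eqref{eq:first} gives $\int u^2q^{-1}d\mu=\langle u-\mu(u),w\rangle\le C_P\|w\|$. Therefore
\begin{equation}\label{eq:second}
(\lambda^2+\kappa)\|w\|^2+\|\nabla u\|^2\le K\|w\|\le\frac{K^2}{\lambda^2+\kappa},
\end{equation}
where the second inequality follows from the first.

\textbf{Step 3 (conclusion).} By \eqref{eq:second}, $\|\cL u\|\le\lambda^2\|w\|+1\le2K$. Also $a\nabla w+F=2\nabla u-u\nabla q/q$. From \eqref{eq:hess}, \eqref{eq:first} and \eqref{eq:second},
\begin{gather*}
\lambda^2\|a\nabla w+F\|^2\le8K^2+4L_qC_P,\qquad\|a\nabla F\|^2\le12K^2+4\kappa C_P,\\
\lambda^2\|w\|^2+\|F\|^2\le K^2/\kappa .
\end{gather*}
Since $L_q\le\kappa$, \eqref{eq:C2} holds. Finally, $\tau^2\ge K^2/\kappa$ and $\tau\ge1/\gamma$, so Lemma~\ref{lem:criterion} applies.
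\end{proof}

\subsection{Student's $t$ Targets}\label{sec:student}

From now on the target is \eqref{eq:student}, with $d\ge1$ and $\nu\ge1$. Then Assumption~\ref{ass:q} holds with $c_q\le3$, and $C_P\le4$ by \eqref{eq:CP}. On the shell $\mathcal S$ of \eqref{eq:speed} we have $\kappa\le q\le2\kappa$. All the lower bounds use the following test function.

\begin{lemma}[Spread of the potential]\label{lem:spread}
There is $\varphi$ as in Theorem~\ref{thm:lower} such that $b=\varphi\circ U$ satisfies
\[
|\nabla b|\le\sqrt{2d}\,\mathbf 1_{\mathcal S},\qquad\Var_\mu(U)\ge\Var_\mu(b)\gtrsim\kappa d .
\]
\end{lemma}

\begin{proof}
Under $\mu$, $|x|^2/d$ is distributed as $Y_d/Y_\nu$, a ratio of independent variables with $kY_k\sim\chi^2_k$. The probabilities of $\{Y_k\ge1+\frac12k^{-1/2}\}$ and $\{Y_k\le1-\frac12k^{-1/2}\}$ are positive and continuous in $k\in[1,\infty)$, and they have positive limits by the central limit theorem. Hence they are at least a universal $p>0$. With $\delta:=\frac12(d^{-1/2}+\nu^{-1/2})\le1$, the sets
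\[
A_-:=\{|x|^2\le d\},\qquad A_+:=\{|x|^2\ge(1+\delta)d\}
\]
therefore both have measure at least $p^2$. Between their boundaries, $U$ increases by
\[
\sigma:=\frac{d+\nu}2\log\left(1+\frac{d\delta}{d+\nu}\right)\ge\frac{d\delta}4\ge\frac{\sqrt{\kappa d}}8 .
\]
Choose $\varphi$ so that $b=0$ on $A_-$ and $b=\sigma/2$ on $A_+$. Then $\Var_\mu(b)\ge p^4\sigma^2/4$, and $\Var_\mu(b)\le\Var_\mu(U)$ because $\varphi$ is $1$-Lipschitz. The gradient of $b$ vanishes outside $\mathcal S$. On $\mathcal S$ we have $|\nabla U|=(d+\nu)|x|/(\nu+|x|^2)\le\sqrt{2d}$.
\end{proof}

\subsubsection{The sharp rate for the speed $a=q$}

\begin{theorem}[Sharp rate]\label{thm:sharp}
Let $\nu\ge1$ and $\beta=\frac{d+\nu}2-1>0$, and take $U_0=\beta\log q$ and $\Gamma=\gamma\Id$. Then for every $\gamma>0$,
\[
\trel\asymp\frac\kappa\gamma+\frac\gamma\kappa .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:heavy}, since $K\le13$ and $\kappa\ge1$. For the lower bound we apply Lemma~\ref{lem:fixed}(ii) with $b$ from Lemma~\ref{lem:spread}. As $\|a\nabla b\|^2\le8\kappa^2d$, the first term there is $\gtrsim\gamma/\kappa$. Next,
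\[
\Var_\pi(H)=\frac d2+\left(1-\frac2{d+\nu}\right)^2\Var_\mu(U)\gtrsim\kappa d .
\]
Indeed, the second summand suffices if $d+\nu\ge3$, and otherwise $\kappa\le3$ and the first one does. So the second term in Lemma~\ref{lem:fixed}(ii) is $\gtrsim\kappa/\gamma$.
\end{proof}

\begin{remark}[Comparison with \cite{FNZ}]\label{rem:FNZ}
Fix $\nu>8$ and let $d\to\infty$. The constants $K_4$ and $K_5$ in the proof of \cite[Lemma 12]{FNZ} have orders $d$ and $d^3$, so $C_M$ there has order $d^{5/2}$. The rate in \cite[Theorem 13]{FNZ} is at most $1/(12C_M)=\mathcal O(d^{-5/2})$ for every $\gamma$. Theorem~\ref{thm:sharp} shows that $\trel\asymp1$ at $\gamma=\kappa$, and that no other $\gamma$ gives a better order. If $\gamma$ is held fixed, $\trel$ grows linearly in $d$.
\end{remark}

\subsubsection{Optimizing the anchor and the friction}

To profit from $\rho>1$, we damp the tangential velocities strongly, so that energy is exchanged quickly, and the radial velocity weakly, so that radial motion persists. Position-dependent friction matrices are also used by Leimkuhler and Whalley \cite{LW}, whose ring-shaped example calls for the opposite anisotropy.

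\begin{proposition}[Anisotropic friction]\label{prop:aniso}
Let $1\le\rho\le\kappa$ and $\gamma:=\sqrt{\kappa/\rho}$, and take
\begin{equation}\label{eq:design}
U_0=\frac{d+\nu-1}2\log q,\qquad\Gamma(x)=\gamma\left(\rho\,\Id-(\rho-1)\frac{xx^\top}{\nu+|x|^2}\right).
\end{equation}
Then Assumption~\ref{ass:main} holds, $\bar a\le\sqrt{2\kappa}$, and $\trel\lesssim\sqrt{\kappa/\rho}$.
\end{proposition}

\begin{proof}
Here $a=\sqrt q$. The matrix $\Gamma(x)$ has the eigenvalue $\gamma(1+(\rho-1)/q)\in[\gamma,\rho\gamma]$ in the direction $x$, and the eigenvalue $\rho\gamma$ on $x^\perp$. This proves the first two claims.

Given $\lambda$ and $g$ as in Lemma~\ref{lem:criterion}, let $u$ solve $\lambda^2u-\cL u=g$, and set $w:=u$ and $F:=\sqrt q\,\nabla u$. The two identities in \eqref{eq:C1} hold by Lemma~\ref{lem:reg}. Let $u_1$ be the average of $u$ over the orthogonal group, and let $u_2:=u-u_1$. Since $\cL$ commutes with this group, $u_j$ solves the same equation with a mean-zero right-hand side of norm at most $1$. Write
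\[
F_j:=\sqrt q\,\nabla u_j,\qquad R_j:=a\nabla F_j=q\nabla^2u_j+\nu^{-1}\nabla u_j\,x^\top .
\]

\textbf{Step 1 (energy estimates).} Each $z\in\{u,u_1,u_2\}$ has mean zero and satisfies
\[
\lambda^4\|z\|^2+2\lambda^2D(z)+\|\cL z\|^2\le1,\qquad D(z)\le\|z\|\,\|\cL z\|\le\|z\|,\qquad\|z\|^2\le4D(z).
\]
Hence $D(z)\le4$, $\lambda^2D(z)\le\frac12$ and $\lambda^2\|z\|^2\le2$. Since $a\nabla w+F=2\sqrt q\,\nabla u$,
\begin{equation}\label{eq:energy}
\lambda^2\|w\|^2+\|F\|^2\le6,\qquad\lambda^2\|\Gamma^{-1/2}(a\nabla w+F)\|^2\le2/\gamma .
\end{equation}
By \eqref{eq:hess} and $|x|^2/\nu^2\le q$, we also have
\begin{equation}\label{eq:Rj}
\|R_j\|^2\lesssim1+\kappa D(u_j).
\end{equation}

\textbf{Step 2 (non-radial part).} The function $u_2$ has mean zero on every centered sphere. The Poincar\'e inequality on spheres and $q/|x|^2\ge1/\nu$ give $D(u_2)\ge\frac{d-1}\nu\|u_2\|^2$. Since $\kappa\le2+\frac{d-1}\nu$, Step 1 yields $\kappa\|u_2\|^2\le9D(u_2)$, and then $D(u_2)\le9/\kappa$. With \eqref{eq:Rj} and $\rho\le\kappa$,
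\begin{equation}\label{eq:nonradial}
\|\Gamma^{-1/2}R_2\|^2\lesssim1/\gamma,\qquad\|\Gamma^{1/2}F_2\|^2\le\rho\gamma D(u_2)\le9\gamma .
\end{equation}

\textbf{Step 3 (radial part).} Let primes denote derivatives in $r=|x|$. The law of $r$ has density proportional to $e^{-W}$, where $W=\frac{d+\nu}2\log q-(d-1)\log r$. Since $r^2\le\nu q$,
\[
W''=\frac{2\kappa}{q^2}-\frac\kappa q+\frac{d-1}{r^2}\ge\frac{2\kappa}{q^2}-\frac{1+1/\nu}q\ge\frac{2\kappa}{q^2}-\frac2q .
\]
With $y:=qu_1'$ we have $\cL u_1=y'-W'y$. If $u_1$ has compact support, integration by parts gives $\|\cL u_1\|^2=\int((y')^2+W''y^2)\,d\mu$; the boundary term at $r=0$ vanishes because $y=\mathcal O(r)$. Applying this to $\zeta_nu_1$ and passing to the limit as in Lemma~\ref{lem:reg},
\begin{equation}\label{eq:bochner1}
\|y'\|^2+2\kappa\|u_1'\|^2\le\|\cL u_1\|^2+2D(u_1)\le9 .
\end{equation}
The matrix $R_1(x)$ is symmetric, and $x$ is an eigenvector with eigenvalue $y'-ru_1'/\nu$. By \eqref{eq:bochner1}, this eigenvalue has $L^2$ norm at most $3+D(u_1)^{1/2}\le5$. On $x^\perp$ we use $\Gamma=\rho\gamma$ and the bound $\|R_1\|^2\lesssim\kappa$ from \eqref{eq:Rj}. As $F_1$ is parallel to $x$, we obtain
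\begin{equation}\label{eq:radial}
\|\Gamma^{-1/2}R_1\|^2\lesssim\frac1\gamma+\frac\kappa{\rho\gamma},\qquad
\|\Gamma^{1/2}F_1\|^2=\gamma\left(D(u_1)+(\rho-1)\|u_1'\|^2\right)\lesssim\gamma,
\end{equation}
where the last bound uses \eqref{eq:bochner1} and $\rho\le\kappa$.

\textbf{Step 4 (conclusion).} We have $\gamma\ge1$ and $\kappa/(\rho\gamma)=\gamma$. By \eqref{eq:energy}, \eqref{eq:nonradial} and \eqref{eq:radial}, Lemma~\ref{lem:criterion} applies with $\tau$ a universal multiple of $\gamma$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Optimal relaxation time]\label{thm:minimax}
For the target \eqref{eq:student} with $d\ge1$ and $\nu\ge1$, and for every $\rho\ge1$,
\[
\inf_{(U_0,\Gamma)}\ \bar a\,\trel\ \asymp\ \frac\kappa{\sqrt{\min\{\rho,\kappa\}}},
\]
where the infimum is over all pairs that satisfy Assumption~\ref{ass:main} with this $\rho$.
\end{theorem}

\begin{proof}
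The upper bound is Proposition~\ref{prop:aniso}, applied with $\min\{\rho,\kappa\}$. For the lower bound, take any admissible pair, the function $b$ of Lemma~\ref{lem:spread}, and $a_0=\bar a$. We have $\int_{\mathcal S}a\,d\mu\le\bar a$. Since $y|\log y|\le1+y^2$, we also have $\int_{\mathcal S}a|\log(a/\bar a)|\,d\mu\le2\bar a$. Hence
\begin{equation}\label{eq:I}
I\le\sqrt{2d}\,\big(\sqrt{\rho d}+2\big)\,\bar a\lesssim\bar a\,d\sqrt\rho .
\end{equation}
As $\Var_\mu(b)\gtrsim\kappa d$, Theorem~\ref{thm:lower} gives $\bar a\,\trel\gtrsim\kappa/\sqrt\rho$. Finally, $\|a\nabla b\|\le\sqrt{2d}\,\bar a$, so Lemma~\ref{lem:fixed}(i) gives $\bar a\,\trel\gtrsim\sqrt\kappa$.
\end{proof}

\begin{remark}[Comparison with ALD]
The choice $a=q$ of \cite{FNZ} with $\gamma=\kappa$ has $\bar a\le2\kappa$ and $\trel\lesssim1$. It therefore attains the optimal order $\kappa$ for $\rho=1$. By the exact values quoted after \eqref{eq:PI}, the spectral gap of $\cL$ lies in $[\frac14,2]$ for $\nu\ge1$, while its diffusion coefficient is of order $\kappa$ on $\mathcal S$. So ALD, slowed down to unit diffusivity on $\mathcal S$, also relaxes in time of order $\kappa$. In this sense, momentum with scalar friction gains at most a constant factor, whatever the anchor.
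\end{remark}

\begin{remark}[Warm starts]
The bound $\kappa/\sqrt\rho$ already holds for the position marginal in total variation. With $A_\pm$, $p$ and $\sigma$ as in the proof of Lemma~\ref{lem:spread}, start from $\mu(\cdot\mid A_-)\otimes M$, whose density with respect to $\pi$ is at most $p^{-2}$. By \eqref{eq:diffusive}, \eqref{eq:I} and Markov's inequality,
\[
\mathbb P(X_t\in A_+)\le\frac{2400\,It}{p^2\sigma^2}\lesssim\frac{\bar a\sqrt\rho\,t}\kappa .
\]
Hence, for a universal $c>0$, the law of $X_t$ is at total variation distance at least $p^2/2$ from $\mu$ whenever $\bar a\,t\le c\kappa/\sqrt\rho$.
\end{remark}

\section{Conclusion}

We determined, up to universal constants, how fast underdamped anchored Langevin dynamics can relax to Student's~$t$ distributions with $\nu\ge1$. The condition $\nu>8$ in \cite{FNZ} can be dropped, and a tuned friction makes the rate of their dynamics independent of the dimension. Once the speed is normalized, however, no confining anchor and no scalar friction can beat the overdamped order $1+d/\nu$. The friction \eqref{eq:design} attains the square root of this order, and its condition number is of the smallest order that allows it. All of these results concern continuous time. Whether a discretization of \eqref{eq:design} retains the gain in iteration complexity remains open.

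\appendix
\section{Proof of Lemma~\ref{lem:core}}\label{app}

The coefficients of \eqref{eq:UALD} are smooth, $H$ has compact sublevel sets, and $\cA H\le\tr\Gamma$ is bounded above. Hence there is a unique solution, and it does not explode. Since $\int\cA f\,d\pi=0$ for $f\in C_c^\infty$, Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK} shows that $\pi$ is invariant. Thus $(P_t)$ is a strongly continuous contraction semigroup on $L^2(\pi)$ whose generator extends $(\cA,C_c^\infty)$.

The noise spans all velocity directions, and $[\partial_{v_i},T]=a\,\partial_{x_i}$ with $a>0$. By H\"ormander's theorem, $1-t\cA$ and $1+T-S$ are hypoelliptic. This gives the smoothness claim.

For the core property we follow \cite[Chapter 5]{HN}. It suffices to show that $(1-\cA)C_c^\infty$ is dense. If a real $f\in L^2(\pi)$ is orthogonal to it, then $(1+T-S)f=0$, so $f$ is smooth. Testing against $\chi_n^2f$ and using \eqref{eq:cutoff},
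\[
\|\chi_nf\|^2+\cE(\chi_nf)=\int f^2\,|\Gamma^{1/2}\nabla_v\chi_n|^2\,d\pi\longrightarrow0 .
\]
Hence $f=0$. The identity $\cE(h)=-\langle\cA h,h\rangle$ holds on $C_c^\infty$, and it extends to the domain by closure. \qed

\end{document}
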